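# Semi-random sampling, adaptive sampling, and the cost of Fourier measurements for images with touching edges

Claude

*Autonomous unpublished manuscript*

***Abstract*—An MRI scanner lets its user choose which Fourier coefficients to measure, but offers no other measurements. We determine what this costs for images made of $J$ layers with $C^\beta$ intensities and $C^\beta$ edges, where different edges may touch or cross. For planar images with $\beta=2$, the smallest worst-case $L^2$ error from $m$ exact Fourier coefficients chosen in advance is $m^{-J/(2J-1)}$, up to logarithms. It is attained by multilevel semi-random sampling, $l^1$-minimization and local piecewise polynomial fitting. If $J\ge2$ and the frequencies are chosen adaptively by a deterministic rule, the smallest error is $m^{-J/(2J-2)+o(1)}$. Unrestricted linear measurements give $m^{-1}$ for every $J$. Thus Fourier sampling loses a power of $m$, and for $J\ge3$ adaptivity recovers only part of the loss. More generally, we find the nonadaptive exponent for all $\beta>1$ in dimensions $2\le d\le\beta+2J-1$, and the adaptive exponent for $1<\beta\le2$, $J\ge2$ and $2\le d\le\beta+J-1$.**

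***Index Terms*—Compressed sensing, Fourier sampling, semi-random sampling, adaptive sampling, piecewise smooth images, optimal recovery**

## I. Introduction

Compressed sensing (CS) gives its strongest guarantees when the measurements can be designed. In Magnetic Resonance Imaging (MRI) they cannot: the unknown is a function, and the device returns its Fourier coefficients. Adcock, Hansen, Herrholz and Teschke [2] took this constraint as their starting point. They proposed *semi-random sampling*, in which all low frequencies are measured and higher ones are drawn at random. One motivation was a question of Gröchenig about piecewise polynomial reconstruction from subsampled Fourier data.

Their proposal raises three questions.

(i) Is semi-random sampling the best way to choose the frequencies in advance?

(ii) How much accuracy is lost because the measurements must be Fourier coefficients?

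(iii) Can the loss be avoided by choosing frequencies during the scan?

We answer these questions for piecewise smooth images.

### A. Subsampling the Fourier transform

Semi-random sampling developed into multilevel sampling [3], which is closely related to variable density sampling [12]. The known approximation rates suggest that the Fourier constraint is nearly free. Up to logarithms, Fourier samples give the optimal rate for piecewise smooth functions of one variable [1]. Siegel [16] showed that they match arbitrary linear measurements, again up to logarithms, on a wide range of Besov balls, and that a logarithmic gap can occur.

For planar $C^2$ images with one edge, Kutyniok and Lim [13] obtained almost the optimal rate $m^{-1}$, using shearlets and a curvature assumption. Alberti, Felisi and Güleken [4] recently identified obstacles to turning shearlet sparsity into savings in Fourier samples. We shall see that once edges may touch, there is an obstruction that applies to every reconstruction method.

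**Remark 1** Several ideas used below have earlier sources. We recover one frequency band at a time, as in [16], which also applies the theorem of [10] to Fourier sampling. Separated jumps in one dimension were recovered at the optimal order in [5], and interfaces are fitted below the pixel scale in [8]. The denominator $2J-1$ is familiar from colliding point sources [6] and mixture estimation [18]. The latter paper also compares moments through Newton interpolation. Our test polynomials are multiple orthogonal polynomials of Angelesco type [14], and our frequency wedges are a variant of those in [7], [15].

### B. Layered images

Fix $d\ge2$ and $\beta>1$, and let $n=\lceil\beta\rceil$. The $C^\beta$ norm is the maximum of the sup norms of the derivatives of order less than $n$ and the $(\beta-n+1)$-Hölder constants of those of order $n-1$.

**Definition 2.** *For $J\ge1$, the class $\mathcal C_J$ consists of the real functions*
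$$f=v_0+\sum_{j=1}^Jv_j\,1_{\{\phi_j>0\}}\tag{1}$$
*on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ for which*
$$\|v_j\|_{C^\beta}\le1,\qquad\|\phi_j\|_{C^\beta}\le A,\qquad|\phi_j|+|\nabla\phi_j|\ge1.$$
*The sets $\{\phi_j=0\}$ are the edges of $f$.*

Throughout, $A$ is fixed and exceeds a constant $A_0(d,\beta)$. Each edge is a regular hypersurface, but no separation between edges is assumed. The case $J=1$ is a version of the usual cartoon model. Larger $J$ allows junctions and thin layers.

Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,\beta,J,A$.

### C. Three kinds of measurement

Let $\hat f(\xi)$, $\xi\in\mathbb Z^d$, be the Fourier coefficients of $f$, and define
$$\mathcal E^{\rm F}_m=\inf_{|\Omega|\le m}\ \inf_{\mathcal R}\ \sup_{f\in\mathcal C_J}\|f-\mathcal R(\hat f|_\Omega)\|_2,$$
where $\Omega\subset\mathbb Z^d$ and $\mathcal R$ is an arbitrary reconstruction map. Define $\mathcal E^{\rm ad}_m$ in the same way, but allow each frequency to be a function of the values already measured. Define $\mathcal E_m^{\rm lin}$ by allowing any $m$ bounded real linear functionals on $L^2$, fixed in advance.

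**Remark 3** These are worst-case errors for exact data. A randomly drawn pattern must work for all images at once. We do not study noise, or guarantees that hold with high probability for one fixed image.

### D. Example

For $d=2$ and $\beta=2$, our results are as follows.

| Error | $J=1$ | $J=2$ | $J=3$ | $J\ge2$ | Precision |
|---|---|---|---|---|---|
| $\mathcal E^{\rm F}_m$ | $m^{-1}$ | $m^{-2/3}$ | $m^{-3/5}$ | $m^{-J/(2J-1)}$ | logarithms |
| $\mathcal E^{\rm ad}_m$ | $m^{-1}$ | $m^{-1}$ | $m^{-3/4}$ | $m^{-J/(2J-2)}$ | $m^{o(1)}$ |
| $\mathcal E^{\rm lin}_m$ | $m^{-1}$ | $m^{-1}$ | $m^{-1}$ | $m^{-1}$ | constants |

The rate $m^{-1}$ is essentially that of best $m$-term curvelet approximation [7]. As $J$ grows, both Fourier rates approach the wavelet rate $m^{-1/2}$.

### E. Key results and outline

In §II we define explicit numbers $\beta=\lambda_2>\lambda_3>\dots>1$, which measure how well a cluster of jumps can hide. In §III we show that $\mathcal E_m^{\rm F}$ has exponent $\lambda_{2J}/(2d-2)$ whenever $\beta+2J\ge d+1$, and that semi-random sampling attains it. In §IV we show that $\mathcal E_m^{\rm ad}$ has exponent $\lambda_J/(2d-2)$ when $J\ge2$, $\beta\le2$ and $\beta+J\ge d+1$. In this range, adaptivity has exactly the effect of halving the number of layers. The conditions involving $d$ always hold in the plane.

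Proofs are in Appendices A and B.

## II. Colliding edges

### A. The exponent

**Definition 4.** *For $K\ge2$ let*
$$\lambda_K=\min\ \frac{\beta+N_k}{\prod_{i=1}^k\left(2-N_{i-1}/N_i\right)},\tag{2}$$
*where the minimum is over $0\le k\le K-2$ and integers $0=N_0<N_1<\dots<N_k$.*

**Lemma 5.** *A minimizer in (2) has $k=K-2$, and its gaps $e_i=N_i-N_{i-1}$ satisfy $e_1\le\dots\le e_k\le\beta$. The numbers $\lambda_K$ decrease strictly, $\lambda_2=\beta$, and*
$$1<\lambda_K\le1+\frac{\beta-1}{K-1},$$
*with equality on the right when $\beta\le2$.*

This exponent solves a one-dimensional extremal problem.

**Proposition 6.** *Fix $K\ge2$ and $T\ge1$, and let $0<\ell<1$.*

*(i) Suppose $G$ vanishes outside at most $K-1$ nonoverlapping subintervals of $[-T\ell,T\ell]$. On each, let $G$ be a real polynomial of degree less than $n$ that is bounded by $1$ together with all its derivatives. If*
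$$\Big|\int G(t)\,t^i\,dt\Big|\le\ell^{\beta+i},\qquad0\le i<Kn,$$
*then $\int G^2\lesssim\ell^{\lambda_K}$.*

*(ii) There is a function $G=\sum_{i=1}^Kq_i1_{\{t>t_i\}}$, with $t_i\in[0,K\ell]$ and polynomials $q_i$ of degree less than $n$ with coefficients $O(1)$, such that $G$ vanishes outside $[0,K\ell]$, equals $1$ on $(0,\ell^{\lambda_K})$, and satisfies*
$$|\hat G(\tau)|\lesssim\ell^\beta(\ell|\tau|)^N,\qquad\tau\in\mathbb R.$$
*Here $N\ge K-2$ is an integer independent of $\ell$.*

### B. Consequences for images

By a *Gevrey bump* we mean a compactly supported function of Gevrey class 2. Its Fourier transform is $O(e^{-c|\xi|^{1/2}})$. Such functions include cutoffs, and are preserved by tensor products, rotations and multiplication by polynomials.

Part (i) gives a local stability estimate with no assumption on separation, curvature or contrast.

**Proposition 7.** *Fix $A'>0$. There is a finite set $\mathcal T$ of functions, each an $n$th directional derivative of a Gevrey bump, with the following property for small $\ell$. Let $h$ have the form (1) with $2J$ layers on the unit ball about $x_0$. Suppose all its $C^\beta$ norms there are at most $A'$, and $|\phi_j(x_0)|+|\nabla\phi_j(x_0)|\ge1/2$. If $X\ge1$ and*
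$$[h]_{x_0}:=\max_{\Theta\in\mathcal T}\Big|\int h(x_0+\ell z)\Theta(z)\,dz\Big|\le X\ell^{\beta-1},$$
*then some polynomial $p$ of degree less than $n$ satisfies*
$$\int_{|z|\le d}|h(x_0+\ell z)-p(z)|^2\,dz\lesssim X^2\ell^{\lambda_{2J}-1}.$$

Part (ii) gives images that a prescribed set of frequencies cannot see.

**Proposition 8.** *Let $K\ge2$ and $\beta+K\ge d+1$. For every $m\ge1$ and $\Omega\subset\mathbb Z^d$ with $|\Omega|\le m$, there is $h\in\mathcal C_K$ such that*
$$\hat h|_\Omega=0,\qquad\|h\|_2\gtrsim m^{-\lambda_K/(2d-2)}.$$

## III. Semi-random sampling

### A. Sampling and reconstruction

Let $R$ be a large power of two, let $k=\lceil R^{d-1}\log^4R\rceil$, and let $\rho$ be the least power of two with $\rho^d\ge k$.

*The samples.*

- Measure all frequencies with $|\xi|_\infty\le\rho$.
- For $r=2\rho,4\rho,\dots,R$, draw $\lceil Ck\log^4R\rceil$ frequencies independently and uniformly from $\{-2r,\dots,2r-1\}^d$. Call this set $\Omega_r$.

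The total is $O(R^{d-1}\log^9R)$.

*The convex step.* Let $\chi$ be a Gevrey bump equal to $1$ on $[-1,1]^d$ and supported in $(-2,2)^d$, and put $\sigma_i(\xi)=\xi_i^n\chi(\xi)$. Let $U_r$ be the unitary discrete Fourier transform on the grid of spacing $1/(4r)$.

- For each $r$ and $1\le i\le d$, let $z^{r,i}$ solve
$$\min\|z\|_{1}\quad\text{subject to}\quad(U_rz)_\xi=\sigma_i(\xi/r)\hat f(\xi),\quad\xi\in\Omega_r.\tag{3}$$
- For $r/2<|\xi|_\infty\le r$, choose $i$ with $|\xi_i|=|\xi|_\infty$ and estimate $\hat f(\xi)$ by $(U_rz^{r,i})_\xi/\sigma_i(\xi/r)$.
- Let $g$ be the real part of the trigonometric polynomial formed from these estimates and the fully measured coefficients.

*The local step.* Divide $\mathbb T^d$ into cubes $Q$ with centres $x_Q$ and side $\ell\asymp R^{-1}\log^3R$. A *candidate* for $Q$ is a function
$$F(x)=\sum_{j=1}^Jq_j(x-x_Q)\,1_{\{\pi_j(x-x_Q)>0\}}.$$
Here $q_j,\pi_j$ are polynomials of degree less than $n$ with coefficients in $\ell^\beta\mathbb Z\cap[-A-1,A+1]$, and $|\pi_j(0)|+|\nabla\pi_j(0)|\ge1/2$. Take $A'$ in Proposition 7 large enough to cover all images and candidates, and write $[\,\cdot\,]_Q=[\,\cdot\,]_{x_Q}$.

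- If $[g]_Q\le\ell^{\beta-1}$, put $F_Q=0$. Otherwise let $F_Q$ be a candidate minimizing $[g-F]_Q$.
- Fix a Gevrey bump $Z$ in the unit ball with $Z*p=p$ for polynomials $p$ of degree less than $n$. With $Z_\ell=\ell^{-d}Z(\cdot/\ell)$, output
$$f^\sharp=F_Q+Z_\ell*(g-F_Q)\quad\text{on }Q.\tag{4}$$

The convex problems and the lists of candidates all have size polynomial in $R$.

**Theorem 9.** *Let $d\ge2$, $\beta>1$ and $J\ge1$. For large $m$, take the largest $R$ for which the scheme makes at most $m$ measurements, counting repetitions. With probability at least $1-1/m$,*
$$\sup_{f\in\mathcal C_J}\|f-f^\sharp\|_2\lesssim m^{-\lambda_{2J}/(2d-2)}(\log m)^C.$$
*If $\beta+2J\ge d+1$, then also*
$$\mathcal E_m^{\rm F}\gtrsim m^{-\lambda_{2J}/(2d-2)}.$$

### B. Explanation of the rate

At resolution $1/R$ the edges occupy about $R^{d-1}$ pixels. Thus $m$ samples allow CS to reach the bandwidth $R\approx m^{1/(d-1)}$. The local step then resolves the edges within each pixel.

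Higher frequencies cannot improve the worst case. The spectrum of a flat stack of layers lies near a line, and beyond radius $R$ most lines stay away from all $m$ samples. Below that radius, the smooth background can cancel what the samples see of the stack. The difference of two images has $2J$ layers, which accounts for the index in $\lambda_{2J}$.

## IV. Adaptive and unrestricted measurements

### A. Adaptive Fourier sampling

**Theorem 10.** *Let $d\ge2$, $\beta>1$, $J\ge2$ and $\beta+J\ge d+1$. Then*
$$\mathcal E_m^{\rm ad}\gtrsim m^{-\lambda_J/(2d-2)}.$$
*If also $\beta\le2$, then for every $\epsilon>0$,*
$$\mathcal E_m^{\rm ad}\le C_\epsilon\,m^{-\lambda_J/(2d-2)+\epsilon}.$$
*This bound is attained with a number of rounds of measurements that does not depend on $m$.*

Each round selects an image consistent with the data so far, and samples narrow frequency wedges normal to its edges. Any group of true edges that this misses must be faint at the current resolution. Such a group contains at most $J$ edges, which limits how quickly it can grow at higher frequencies.

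We make no claim about the computational cost of this scheme, and we leave open whether the adaptive lower bound is sharp for $\beta>2$.

### B. Unrestricted measurements

The benchmark follows from standard entropy and topological arguments.

**Proposition 11.** *If $d\ge2$ and $\beta>d-1$, then $\mathcal E_m^{\rm lin}\asymp m^{-\beta/(2d-2)}$ for every $J\ge1$.*

Since $\lambda_K<\beta$ for $K\ge3$, Fourier sampling loses a power of $m$ whenever $\beta>d-1$ and $J\ge2$. For $J\ge3$ it does so even with adaptivity.

## Appendix A: One-dimensional estimates

*Proof of Lemma 5:* The denominator in (2) is at most $2^k$, so the minimum exists. Appending a gap $e$ to a sequence ending at $N$ multiplies the quotient by
$$\frac{(\beta+N+e)(N+e)}{(\beta+N)(N+2e)}=1+\frac{e(e-\beta)}{(\beta+N)(N+2e)}.$$
Appending the gap $1$ therefore lowers it, as does deleting a last gap larger than $\beta$. This gives $k=K-2$, $e_k\le\beta$ and strict monotonicity.

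Consecutive gaps $a,b$ following the value $N$ contribute
$$\frac{(N+2a)(N+a+2b)}{(N+a)(N+a+b)}$$
to the denominator. Subtracting the same expression with $a,b$ exchanged leaves $2ab(b-a)/((N+a)(N+b)(N+a+b))$. Hence the gaps of a minimizer are nondecreasing.

By induction the denominator is at most $N_k+1$, so $\lambda_K>1$. The choice $N_i=i$ gives the upper bound. If $\beta\le2$, a last gap other than $1$ must equal $2=\beta$, and replacing it by $1$ lowers the quotient. So all gaps equal $1$. ∎

**Lemma 12.** *Let $I_0,\dots,I_k$ be nonoverlapping intervals, $s_i=\operatorname{diam}(I_0\cup I_i)$ and $1\le e_i\le n$. Let $P\neq0$ be a real polynomial of degree less than $e_0$. There are sets $Z_i\subset I_i$, with $|Z_0|<e_0$ and $|Z_i|=e_i$ for $i\ge1$, such that*
$$\psi(t)=\pm\prod_{i=0}^k\prod_{z\in Z_i}\frac{t-z}{s_i}$$
*is orthogonal on each $I_i$, $i\ge1$, to polynomials of degree less than $e_i$, and*
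$$\int_{I_0}P\psi\ge c(k,n)\,s_0\sup_{I_0}|P|.$$

*Proof:* Let $Z_0$ be the set of sign changes of $P$ inside $I_0$, and let $w=\prod_{z\in Z_0}(t-z)$. By counting dimensions, there is a polynomial $q\ne0$ of degree at most $e_1+\dots+e_k$ for which $wq$ has the required orthogonality. Since $w$ has constant sign on $I_i$, the polynomial $q$ changes sign at least $e_i$ times inside $I_i$. These points are all its zeros, and they define $Z_i$.

For $z\in Z_i$, test against $\prod_{z'\in Z_i\setminus\{z\}}(t-z')$. This gives $\int_{I_i}(t-z)\omega(t)\,dt=0$, where $\omega\ne0$ is a polynomial of bounded degree with constant sign on $I_i$. Thus $z$ is the barycentre of $|\omega|$. By equivalence of norms on polynomials, $z$ is at distance at least $c|I_i|$ from both endpoints.

It follows that $|t-z|\gtrsim s_i$ on the middle half of $I_0$. The product $P\psi$ has constant sign on $I_0$. By scaling and compactness, the integral of $|Pw|$ over the middle half is $\gtrsim s_0^{1+|Z_0|}\sup_{I_0}|P|$. This proves the claim. ∎

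*Proof of Proposition 6(i):* Assume $G\ne0$. Let $I_0$ be the piece carrying the largest part of $\int G^2$, and let $a=\sup_{I_0}|G|$. Order the pieces so that the numbers $s_i=\operatorname{diam}(I_0\cup I_i)$ satisfy $s_0\le\dots\le s_k\le2T\ell$. Then $k\le K-2$ and $\int G^2\lesssim a^2s_0$.

Fix a small $\eta>0$. For $i=0,\dots,k$ in turn, put
$$V_i=a\prod_{l<i}(s_l/s_i)^{e_l}\le1,$$
and let $e_i$ be the least $e\in\{1,\dots,n\}$ with $s_i^e\le\eta V_i$. If there is none, let $e_i=n$. In every case
$$V_i\le\eta^{-1}s_i^{e_i-1}.\tag{5}$$
Moreover, a Taylor polynomial $P_i$ of degree less than $e_i$ satisfies $|G-P_i|\le\eta V_i$ on $I_i$. (If $e_i=n$, the error is zero.)

Apply Lemma 12 to $P_0$. The product formula gives $|\psi|\lesssim as_0/(s_iV_i)$ on $I_i$, so
$$\int_{I_i}|G-P_i||\psi|\lesssim\eta as_0.$$
For small $\eta$, orthogonality now gives $\int G\psi\gtrsim as_0$.

Set $N_i=e_0+\dots+e_i-1$ and $M_i=a\prod_{l\le i}s_l^{e_l}$, with $M_{-1}=a$. On $[-T\ell,T\ell]$ we have $|\psi|\lesssim as_0\ell^{N_k-1}/M_k$. The moment hypothesis bounds $\int G\psi$ by $C\ell^\beta$ times this quantity. Hence
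$$M_k\lesssim\ell^{\beta+N_k}.$$

Inequality (5) says that $M_{i-1}\lesssim s_i^{N_i}$. For $i=0$ this gives $a^2s_0\lesssim M_0$. For $i\ge1$ it gives
$$M_i=M_{i-1}s_i^{e_i}\gtrsim M_{i-1}^{\,2-N_{i-1}/N_i}.$$
Thus $\int G^2\lesssim\ell^\mu$, where $\mu$ is the quotient in (2) for this sequence. Replacing $N_0$ by $0$ does not increase the quotient, so $\mu\ge\lambda_K$. ∎

*Proof of Proposition 6(ii):* Take a minimizer in (2), and put $e_0=1$ and $s_0=M_0=\ell^{\lambda_K}$. For $i\ge1$ define
$$s_i=M_{i-1}^{1/N_i},\qquad M_i=M_{i-1}s_i^{e_i}.$$
Then $M_i=s_i^{N_i+e_i}$ for all $i\ge0$, and $M_k=\ell^{\beta+N_k}$. The inequalities for the gaps in Lemma 5 give $s_0\le\dots\le s_k\le\ell$.

Place adjacent intervals $I_0,\dots,I_k$ of these lengths from left to right, starting at $0$. Let $G$ vanish elsewhere, equal a constant $\gamma$ on $I_0$, and be a polynomial of degree less than $e_i$ on $I_i$. Require its moments of order less than $N_k$ to vanish. For given $\gamma$, this is a square linear system.

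For a solution and $i\ge1$, apply Lemma 12 to $I_1,\dots,I_k$, with $I_i$ as the distinguished interval and $P=G|_{I_i}$, if this is nonzero. The resulting $\psi$ has degree less than $N_k$, so $\int_{I_i}G\psi=-\gamma\int_{I_0}\psi$. Since $\operatorname{diam}(I_i\cup I_l)\asymp\max(s_i,s_l)$,
$$s_i\sup_{I_i}|G|\lesssim|\gamma|s_0\prod_{1\le l<i}(s_l/s_i)^{e_l}=|\gamma|s_i^{e_i}.$$
With $\gamma=0$ this shows that the system is nonsingular. Take $\gamma=1$. Then $\sup_{I_i}|G|\lesssim s_i^{e_i-1}$, so all derivatives of each piece are bounded, by Markov's inequality. There are $k+2=K$ endpoints.

Finally, the vanishing moments give
$$|\hat G(\tau)|\lesssim|\tau|^{N_k}\sum_is_i^{e_i+N_k}\lesssim|\tau|^{N_k}M_k,$$
because $s_i^{e_i+N_k}=M_is_i^{N_k-N_i}\le M_k$. Take $N=N_k$. ∎

## Appendix B: Proofs for images

We repeatedly use a consequence of Definition 2. On a sufficiently small cube of fixed size, either $\phi_j$ stays away from zero, or one of its partial derivatives does. The edges are therefore covered by boundedly many uniformly $C^\beta$ graphs. Their $\delta$-neighbourhood has measure $O(\delta)$, and the images have uniformly bounded variation.

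### A. Local stability and invisible images

*Proof of Proposition 7:* Layers with $|\phi_j(x_0)|>1/4$ have no edge within distance $O(\ell)$ of $x_0$. For the others, $|\nabla\phi_j(x_0)|\ge1/4$.

Fix $2J(d-1)+1$ unit vectors, any $d$ of which are independent. For some $c>0$, each unit vector has inner product of modulus less than $c$ with at most $d-1$ of them. So one of the fixed vectors is uniformly transversal to all the remaining edges. Use orthogonal coordinates $z=(y,t)$, with $t$ in this direction.

On bounded sets, $\ell^{-1}\phi_j(x_0+\ell z)$ differs from its linearization by $o(1)$ in $C^1$. Let $t_j$ be the root of the linearization on the $t$-axis. There is a constant $S\ge d+2$ such that, on any fixed bounded part of $\{|y|\le d\}$ and for small $\ell$, the function is strictly monotone in $t$ and has the sign of its linearization where $|t-t_j|\ge S$.

Choose $T\in\{4S,8S,\dots,4(2J+1)S\}$ so that no $|t_j|$ lies in $(T-2S,T+2S)$. Each edge then either misses the cylinder $\{|y|\le d,\ |t|\le T+2\}$, or crosses it as a graph in $|t|\le T-S$. The implicit function theorem and Taylor's theorem give, on this cylinder,
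$$h(x_0+\ell z)=p+H+E,\qquad H=\sum_jq_j(y,t)1_{\{t>\Gamma_j(y)\}}.$$
Here $p,q_j,\Gamma_j$ are polynomials of degree less than $n$, with $|\Gamma_j|<T$ and $|\partial_t^iq_j|\lesssim\ell^i$. The error satisfies $|E|\lesssim1$ and $\|E\|_1\lesssim\ell^{\beta-1}$. In particular, $\|E\|_2^2\lesssim\ell^{\lambda_{2J}-1}$.

Choose nonzero Gevrey bumps $\chi,\chi_0,\chi_+\ge0$, supported in $\{|y|\le1\}$, $(-T-2,T+2)$ and $(T,T+2)$ respectively, with $\chi_0=1$ on $[-T,T]$. Let $\vartheta$ be $t^i\chi_0(t)$ or $t^i\chi_+(t)$, corrected by a Gevrey bump supported in $(-T-2,-T)$ so that its moments of order less than $n$ vanish. Then $\vartheta$ is the $n$th derivative of a Gevrey bump. Let $\mathcal T$ consist of the functions $y^\alpha\chi(y)\vartheta(t)$, with $i$ and $|\alpha|$ bounded by a large constant, for all choices of direction and $T$.

These tests annihilate $p$, and the corrections are supported where $H=0$. Put $\varepsilon=X\ell^{\beta-1}$. The tests built from $\chi_+$ show that the polynomial $q=\sum_jq_j$ is $O(\varepsilon)$. Those built from $\chi_0$ then show that
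$$\Big|\int_{-T}^TH(y,t)t^i\,dt\Big|\lesssim\varepsilon,\qquad|y|\le d,\quad i<2Jn,$$
since these integrals are polynomials in $y$ of bounded degree.

For fixed $y$, the function $H$ is zero below its first jump and equals $q$ above its last. The part in between has at most $2J-1$ pieces and moments $O(\varepsilon)$. Rescale $t$ by $\ell$, divide by $CX$, and apply Proposition 6(i). This gives
$$\int_{-T}^TH(y,t)^2\,dt\lesssim X^2\ell^{\lambda_{2J}-1}+\varepsilon^2\lesssim X^2\ell^{\lambda_{2J}-1}.$$
Integration in $y$ completes the proof. ∎

*Proof of Proposition 8:* We may assume $m$ is large. Fix a smooth function $\phi^0$ that equals $-2$ for $|x|\ge1/3$, has the sign of $x_d$ for $|x|\le1/8$, and satisfies $|\phi^0|+|\nabla\phi^0|\ge2$. The constant $A_0$ is chosen so that its rotations, translations and small $C^\beta$ deformations, extended periodically, are admissible in Definition 2.

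Let $\ell=c_1m^{-1/(d-1)}$ and take $G$ from Proposition 6(ii). For a unit vector $\nu$, write $x=y+t\nu$ with $y\perp\nu$, and set
$$h_\nu(x)=c_0b(y)G(t).$$
Here $b$ is smooth and radial, is supported in $|y|\le1/20$, and equals $1$ near $0$. Let $\zeta$ be a similar cutoff in $t$. Then $h_\nu$ is a sum of $K$ layers with intensities $c_0b(y)\zeta(t)q_i(t)$, whose edges come from rotated and translated copies of $\phi^0$. These layers are admissible for small $c_0$.

Let $\theta$ be the angle between $\xi$ and $\nu$, and put $p=\beta+N\ge d-1$. The rapid decay of $\hat b$ gives
$$(1+|\xi|)^\beta|\hat h_\nu(\xi)|\lesssim c_0w_\xi,\qquad w_\xi=\frac{(\ell(1+|\xi|))^p}{(1+|\xi|\sin\theta)^{p+1}}.$$

Choose $\nu$ uniformly at random, so that $\mathbb P(\sin\theta\le u)\lesssim u^{d-1}$. If $\ell(1+|\xi|)\le1$, then
$$\mathbb Ew_\xi\lesssim(\ell(1+|\xi|))^p(1+|\xi|)^{1-d}\le\ell^{d-1}.$$
Otherwise $w_\xi\le(\ell/\sin\theta)^{p+1}$. In both cases $\mathbb E\min(1,w_\xi)\lesssim\ell^{d-1}$. For small $c_1$, some $\nu$ therefore satisfies $\sum_{\xi\in\Omega}w_\xi<1$.

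For this $\nu$ and small $c_0$, the real function
$$u(x)=\sum_{\xi\in\Omega\cup(-\Omega)}\hat h_\nu(\xi)e^{2\pi i\xi\cdot x}$$
has $\|u\|_{C^\beta}\le1$. Thus $h=h_\nu-u$ belongs to $\mathcal C_K$, and $\hat h|_\Omega=0$.

Put $\Delta=\ell^{\lambda_K}$. Since $u$ is Lipschitz, $|h(x)-h(x-\Delta\nu)|\ge c_0-C\Delta$ whenever $b(y)=1$ and $0<t<\Delta$. Hence $\|h\|_2^2\gtrsim\Delta$. ∎

*Proof of the lower bounds in Theorems 9 and 10:* Every element of $\mathcal C_{2J}$ is a difference of two elements of $\mathcal C_J$. Proposition 8 with $K=2J$ therefore gives two distant images with the same samples.

For an adaptive method, let $\Omega$ be the frequencies it requests when $f=0$, and use $K=J$. The images $0$ and $h$ then produce the same sequence of requests and answers. ∎

The adaptive entry for $J=1$ in §I-D follows from a variant of this argument. For $K=2$ and $d=\beta=2$, the function $G$ is the indicator of $(0,\Delta)$. Fix $\nu=e_2$ and let $f_a$ be the images constructed in the proof of Proposition 11 below. Any $m$ adaptive Fourier samples are $2m$ real linear measurements, and we show there that such adaptive measurements leave an error $\gtrsim m^{-1}$. The upper bound is Theorem 9.

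### B. Semi-random sampling

We use the following standard result [9, Thms. 6.12 and 12.31]. Draw at least $Ck\log^4N$ rows of a unitary discrete Fourier matrix of size $N\ge2k$, independently and uniformly. With probability at least $1-N^{-\log^3N}$, every vector $z$ and every $l^1$-minimizer $z^\sharp$ with the same samples satisfy
$$\|z-z^\sharp\|_2\lesssim k^{-1/2}\min_{|S|\le k}\|z_{S^c}\|_1.\tag{6}$$

*Proof of the upper bound in Theorem 9:* With probability at least $1-1/m$, (6) holds at every level.

Let $H$ have Fourier coefficients $\sigma_i(\xi/r)\hat f(\xi)$. It is the convolution of $f$ with a kernel that has vanishing moments of order less than $n$ and is bounded by $Cr^de^{-c(r|x|)^{1/2}}$. Hence $|H|\lesssim r^{-\beta}$ at distance more than $r^{-1}\log^3R$ from the edges. Fewer than $k$ grid points are closer than this.

The vector of grid values of $(4r)^{-d/2}H$ is feasible in (3), and (6) recovers it with error $O(r^{d/2-\beta}k^{-1/2})$. Let $f_R$ be the Fourier sum of $f$ over $|\xi|_\infty\le R$, and put $e=f_R-g$. Summing over levels, and using $\rho^d\asymp k$ and $\rho\ge R^{1/2}$, we obtain
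$$\|e\|_2\lesssim R^{-\beta/2}\log R,\qquad\|\nabla^ne\|_2\lesssim R^{n-\beta+1/2}.\tag{7}$$

Let $B_Q$ be a ball of radius $C\ell$ about $x_Q$ containing the supports of the rescaled tests. Put $X_Q=\ell^{1-\beta}[f-g]_Q$. Since $\ell R\asymp\log^3R$, the contribution of $f-f_R$ to any test, or to convolution with $Z_\ell$, is smaller than every power of $\ell$. Integrating by parts $n$ times in the contribution of $e$ gives
$$\ell^d\sum_QX_Q^2\lesssim\ell^{2-2\beta}\left(\ell^{2n}\|\nabla^ne\|_2^2+\ell^{2\beta}\right)\lesssim\ell\log^9R.\tag{8}$$

Rounding the Taylor coefficients of the $v_j$ and $\phi_j$ produces a candidate $F$ with $[f-F]_Q\lesssim\ell^{\beta-1}$. Indeed, the signs of $\phi_j$ and $\pi_j$ differ on at most a fraction $O(\ell^{\beta-1})$ of $B_Q$. Under either branch of the selection rule, therefore,
$$[f-F_Q]_Q\lesssim(1+X_Q)\ell^{\beta-1}.$$
Write $\lambda=\lambda_{2J}$. Since $Z_\ell$ reproduces polynomials, Proposition 7 gives
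$$D_Q:=\int_Q|(f-F_Q)-Z_\ell*(f-F_Q)|^2\lesssim(1+X_Q^2)\ell^{d+\lambda-1}.$$

Only $O(\ell^{1-d})$ balls $B_Q$ meet an edge of $f$. For the others, $[f]_Q\lesssim\ell^\beta$. Then either $F_Q=0$ and $D_Q\lesssim\ell^{d+2\beta}$, or $X_Q\ge1/2$. By (8),
$$\sum_QD_Q\lesssim\ell^{2\beta}+\ell^{d+\lambda-1}\Big(\ell^{1-d}+\sum_QX_Q^2\Big)\lesssim\ell^\lambda\log^9R.$$
By (4), the remaining part of $f-f^\sharp$ is $Z_\ell*(f-g)$, which is controlled by (7). Since $\lambda\le\beta$ and $m\asymp R^{d-1}\log^9R$, the theorem follows. ∎

### C. Adaptive sampling

The main theorem of [10], applied to exponentials, implies the following. If $\mathcal B\subset\mathbb Z^d$ has $N$ elements and $1<k<N$, there is $\Omega\subset\mathcal B$ with $|\Omega|\le k$ such that
$$\|w\|_2^2\le C(N/k)(\log N)^6\|w\|_1^2$$
for all $w$ with spectrum in $\mathcal B\setminus\Omega$. Combining this with $\|w\|_{L^1(E)}\le|E|^{1/2}\|w\|_2$, and taking $\Omega=\mathcal B$ when necessary, gives:

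**Lemma 13.** *Let $\mathcal B\subset\mathbb Z^d$ have at most $N$ elements, where $N\ge2$, and let $\eta\ge0$. There is $\Omega\subset\mathcal B$ with $|\Omega|\lesssim(1+\eta N)\log^6N$ such that*
$$\|w\|_1\le2\|w\|_{L^1(\mathbb T^d\setminus E)}$$
*whenever $|E|\le\eta$ and $w$ has spectrum in $\mathcal B\setminus\Omega$.*

*Proof of the upper bound in Theorem 10:* Here $\lambda:=\lambda_J=(\beta+J-2)/(J-1)\in(1,2]$. Fix a large integer $P$ and a small dyadic number $\ell$. Choose powers of two
$$\Lambda\asymp\ell^{-1/P^2},\qquad L\asymp\ell^{(1-\lambda)/P},$$
and put $r_i=\Lambda^2L^i/\ell$ for $0\le i\le P$.

Constants may now depend on $P$. We write $X\lessapprox Y$ for $X\lesssim\Lambda^CY$, where the exponent $C$ is independent of $P$. A quantity is *negligible* if it is $O(\ell^N)$ for every $N$. We omit negligible terms, of which there will be only polynomially many.

Let $S_1,S_2,S_4,\dots$ be a smooth Littlewood–Paley decomposition, with the symbol of $S_r$ supported in $r/2\le|\xi|\le2r$ for $r\ge2$. Define
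$$\tau(r)=\begin{cases}r^{-\beta},&r\le1/\ell,\\ \ell^\beta(r\ell)^{J-2},&r\ge1/\ell.\end{cases}$$
Note that $r^2\tau(r)$ is nondecreasing. We shall arrange that, after round $i$, any two images $f,f'$ consistent with the data satisfy
$$\|S_r(f-f')\|_1\le W_i\tau(r),\qquad r\le r_i,\tag{9}$$
where $W_i\ge1$, $W_0\lesssim1$ and $W_{i+1}\lessapprox W_i$.

*Step 1: round zero.* For each dyadic $r\le r_0$, sample the set given by Lemma 13 for $\mathcal B=\{|\xi|\le2r\}$ and $\eta=C\Lambda/r$. Outside the $\Lambda/r$-neighbourhood of the edges of $f$ and $f'$, we have $|S_r(f-f')|\lesssim r^{-\beta}\le\tau(r)$. This proves (9) for $i=0$, using $\lessapprox\ell^{1-d}$ samples.

Now suppose round $i$ is complete, and consider a dyadic $r\in(r_i,r_{i+1}]$.

*Step 2: wedges.* Use a smooth angular partition of unity to write $S_r=\sum_\omega S_{r,\omega}$, where $\omega$ runs through a maximal $(r\ell)^{-1}$-separated set of directions. There are $O((r\ell)^{d-1})$ wedges, each containing $O(r\ell^{1-d})$ lattice points. For every $N$, the kernel of $S_{r,\omega}$ is bounded by
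$$C_Nr\ell^{1-d}(1+r|z\cdot\omega|+|z|/\ell)^{-N}.\tag{10}$$
In particular, these operators are uniformly bounded on $L^1$.

Let $\chi$ be a smooth bump adapted to a cube of side $\delta\in[1/r,\ell]$, and let $a$ be affine with $|\nabla a|=1$. Integration by parts along the hyperplane $a=0$ shows that the Fourier transform of $\chi1_{\{a>0\}}$ is negligible at distance more than $\Lambda/\delta$ from $\mathbb R\nabla a$. Thus:

(a) $S_{r,\omega}(\chi1_{\{a>0\}})$ is negligible unless $\omega$ is within $C\Lambda/(r\delta)$ of $\pm\nabla a$. This leaves $\lessapprox(\ell/\delta)^{d-1}$ directions. The same count holds for $\chi$ times a bounded affine function. If $\delta=\ell$, such a smooth term is negligible in every wedge.

(b) If $\delta=\ell$ and the cube has centre $x_Q$, then $S_{r,\omega}(\chi1_{\{a>0\}})$ is negligible outside
$$\{|x-x_Q|\le C\Lambda\ell,\ |a(x)|\le C\Lambda^2/r\}.$$

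To verify (b), truncate the kernel (10) to $|z\cdot\omega|\le\Lambda/r$ and $|z|\le\Lambda\ell$. For the directions left by (a), we have $|\nabla a\cdot z|\lesssim\Lambda^2/r$ there. At points outside the stated set, the convolution therefore sees either zero or the smooth function $\chi$.

*Step 3: flat models.* Let $f\in\mathcal C_J$, and let $Q$ be a dyadic cube of side $\delta\le\ell$. Put $B_Q=B(x_Q,10d\delta)$. Replace each edge meeting $B_Q$ by a tangent hyperplane, and its intensity by a constant. Replace the remaining terms by their affine Taylor polynomial. This gives
$$F_Q=p_Q+\sum_jc_j1_{\{a_j>0\}},\qquad|\nabla a_j|=1.$$
Since $\beta\le2$, the error in $L^1(B_Q)$ is $O(\delta^{d-1+\beta})$ if an edge meets $B_Q$. Otherwise it is $O(\delta^{d+\beta})$. Hence
$$\sum_Q\|f-F_Q\|_{L^1(B_Q)}\lesssim\delta^\beta.\tag{11}$$

Let $\chi_Q$ be a smooth partition of unity with $\operatorname{supp}\chi_Q\subset2Q$, and put $f_\delta=\sum_Q\chi_QF_Q$. The difference $f_\delta-f_{2\delta}$ is a sum of terms $\chi_Q\chi_{Q'}(F_Q-F_{Q'})$, with total $L^1$ norm $O(\delta^\beta)$. Apply (a) to each term, and use all the wedges for $f-f_{1/r}$. Telescoping gives
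$$\sum_\omega\|S_{r,\omega}(f-f_\ell)\|_1\lessapprox\max_{1/r\le\delta\le\ell}(\ell/\delta)^{d-1}\delta^\beta\le\tau(r).\tag{12}$$
The last inequality uses $J\ge2$ and $\beta+J\ge d+1$. From now on all cubes have side $\ell$.

*Step 4: the new samples.* Choose one image $\tilde f$ consistent with the data, with models $\tilde F_Q$. Put $s=\Lambda/r_i\le\ell/\Lambda$. To each hyperplane $\tilde a=0$ of $\tilde F_Q$ attach the plate
$$\{|x-x_Q|\le C\Lambda\ell,\ |\tilde a(x)|\le C\Lambda s\}.$$
Let $E_{r,\omega}$ be the union of the plates for which $\omega$ is within $Cs/\ell$ of $\pm\nabla\tilde a$, where $C$ is large. In each wedge, sample the set given by Lemma 13 with $\eta=|E_{r,\omega}|$.

There are $O(\ell^{1-d})$ plates. Each has measure $\lessapprox\ell^{d-1}s$ and is assigned to $O((rs)^{d-1})$ wedges. Also $rs\le\Lambda L$, and the number of wedges is $\lessapprox\ell^{1-d}$. The round therefore uses $\lessapprox L^d\ell^{1-d}$ samples.

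We claim that every $f$ consistent with the data after round $i$ satisfies
$$\sum_\omega\|S_{r,\omega}f\|_{L^1(\mathbb T^d\setminus E_{r,\omega})}\lessapprox W_i\tau(r).\tag{13}$$
Given this, Lemma 13 applied to $S_{r,\omega}(f-f')$ proves (9) for round $i+1$. By (12), it suffices to prove (13) with $f_\ell$ in place of $f$.

*Step 5: clusters.* Fix $Q$. On the at most $2J$ hyperplanes of $F_Q$ and $\tilde F_Q$, use the distance $\min_\pm\sup_{B_Q}|a\mp b|$. Fix a large constant $C_*$. By the pigeonhole principle, there is $\sigma\in[s,Cs]$ such that no pairwise distance lies in $(\sigma,C_*\sigma]$. Being within distance $\sigma$ is then an equivalence relation, whose classes we call clusters.

If a cluster contains a hyperplane of $\tilde F_Q$, then (a) and (b) show that its contribution is negligible outside $E_{r,\omega}$. A cluster whose hyperplanes all miss $\operatorname{supp}\chi_Q$ contributes a multiple of $\chi_Q$, which is also negligible.

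Consider any other cluster $\mathcal A$. It has at most $J$ members, all from $F_Q$. Choose orthogonal coordinates $(y,t)$, with origin in $\operatorname{supp}\chi_Q$, so that one member is $t=0$. Up to an additive constant and changes of sign in the $c_j$, its contribution to $F_Q$ is
$$F_{\mathcal A}=\sum_{j\in\mathcal A}c_j1_{\{t>\Gamma_j(y)\}}.$$
Here the $\Gamma_j$ are affine, $\Gamma_1=0$, and $|\Gamma_j|\le2\sigma$ for $|y|\le3d\ell$. Define
$$M_{\mathcal A}=\max_{0\le q<J}\ \sup_{|y|\le2d\ell}\Big|\sum_{j\in\mathcal A}c_j(\Gamma_j(y)/\sigma)^q\Big|.$$

*Step 6: these clusters are faint.* Let $b=b_0+v\cdot y+v_dt$ define a hyperplane outside $\mathcal A$, with $|v|^2+v_d^2=1$. Since $1-|v_d|\le|v|$, its distance from $t=0$, in the sense above, is $O(|b_0|+\ell|v|)$. Hence $\sup_{|y|\le\ell}|b(y,0)|\gtrsim C_*\sigma$. For large $C_*$, there is therefore a set $Y$ filling at least half of $\{|y|\le\ell\}$ on which $|b(y,0)|>10\sigma$ for every such $b$.

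Choose a smooth $\psi(y)$, supported in the unit ball, that reproduces polynomials of degree less than $J$ under convolution. For $q<J$ choose $\Xi_q\in C_c^\infty(-5,5)$ with $\int\Xi_q=0$ and $\Xi_q(t)=t^q$ on $[-3,3]$. Put $\Theta^q=\psi(y)\Xi_q'(t)$ and $\Theta^q_\sigma=\sigma^{-d}\Theta^q(\cdot/\sigma)$.

Each $\Theta^q$ is the second $t$-derivative of a compactly supported smooth function, so it annihilates affine functions. For $y\in Y$ and $|t|\le\sigma$, the other hyperplanes miss the support of the convolution below, and
$$\Theta^q_\sigma*(F_Q-\tilde F_Q)(y,t)=\sum_{j\in\mathcal A}c_j\Big(\frac{t-\Gamma_j(y)}\sigma\Big)^q.\tag{14}$$
The right side is a polynomial of bounded degree. By scaling and compactness, its mean modulus over any set filling half of $\{|y|\le\ell,\ |t|\le\sigma\}$ controls its supremum on $\{|y|\le2d\ell,\ t=0\}$.

Let $h=\sum_{r'\le r_i}S_{r'}(f-\tilde f)$. Since $\sigma r_i\ge\Lambda$, the convolution of $\Theta^q_\sigma$ with $f-\tilde f-h$ is negligible. Integrating the modulus of (14), and integrating by parts twice in the term containing $h$, gives
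$$M_{\mathcal A}\ell^{d-1}s\lesssim s^2\|\nabla^2h\|_{L^1(B_Q)}+\|f-F_Q\|_{L^1(B_Q)}+\|\tilde f-\tilde F_Q\|_{L^1(B_Q)}.$$
Sum over cubes and clusters. Bernstein's inequality, (9), (11) and the monotonicity of $r^2\tau(r)$ yield
$$\sum_{Q,\mathcal A}M_{\mathcal A}\ell^{d-1}s\lessapprox W_i\tau(r_i).\tag{15}$$

*Step 7: faint clusters grow slowly.* Let $\|w\|_\infty\le1$ and put
$$\Phi(y,t)=\int_t^\infty(\chi_QS_rw)(y,t')\,dt'.$$
Then $|\partial_t^q\Phi|\lesssim r^{q-1}$ for $q\ge1$, and
$$\int\chi_QF_{\mathcal A}S_rw=\int\sum_{j\in\mathcal A}c_j\Phi(y,\Gamma_j(y))\,dy.$$
Apply Newton's interpolation formula at the at most $J$ nodes $\Gamma_j(y)$, allowing repetitions. The divided difference of order $q\ge1$ is $O(r^{q-1})$, while
$$\Big|\sum_jc_j\prod_{l\le q}(\Gamma_j-\Gamma_l)\Big|\lesssim M_{\mathcal A}\sigma^q.$$
The term of order zero is $(\sum_jc_j)\int\chi_Q1_{\{t>0\}}S_rw$. It is $O(M_{\mathcal A}\ell^{d-1}/r)$, because $\chi_Q1_{\{t>0\}}$ has variation $O(\ell^{d-1})$. By duality,
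$$\|S_r(\chi_QF_{\mathcal A})\|_1\lesssim M_{\mathcal A}\ell^{d-1}s\,(rs)^{J-2}.$$

The same bound holds for $S_{r/2}$ and $S_{2r}$, and hence for $S_{r,\omega}=S_{r,\omega}(S_{r/2}+S_r+S_{2r})$. By (a), only $\lessapprox1$ directions matter for each cluster. By (15), the total contribution of these clusters is
$$\lessapprox(r/r_i)^{J-2}W_i\tau(r_i)=W_i\tau(r).$$
This proves (13).

*Step 8: conclusion.* After round $P$, output any consistent image. Bounded variation gives $\|S_rf\|_1\lesssim1/r$. Also $r_P\asymp\Lambda^2\ell^{-\lambda}$ and $\tau(\ell^{-\lambda})=\ell^\lambda$. Thus (9) gives
$$\|f-f'\|_2^2\lesssim\|f-f'\|_1\lesssim\Lambda^{CP}\ell^\lambda\lesssim\ell^{\lambda-C/P}.$$
The total number of samples is $O(\ell^{1-d-C/P})$, with $C$ independent of $P$. Taking $P$ large in terms of $\epsilon$ completes the proof. ∎

### D. Unrestricted measurements

*Proof of Proposition 11:* A ball of $C^\beta$ functions of $k$ variables has $\varepsilon$-entropy $O(\varepsilon^{-k/\beta})$ in the sup norm [11]. Approximate the intensities to within $\varepsilon$ and the edge graphs to within $\varepsilon^2$. This shows that $\mathcal C_J$ has $L^2$ entropy $O(\varepsilon^{-p})$, where $p=2(d-1)/\beta<2$.

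Choose a finite-rank orthogonal projection $\Pi$ with $\|f-\Pi f\|_2\le\varepsilon$ on $\mathcal C_J$. Let $V$ be the set of normalizations of those differences $\Pi(f-f')$ that have norm at least $\varepsilon$. Its entropy at scale $u$ is $O((\varepsilon u)^{-p})$. Dudley's inequality bounds its Gaussian width by
$$w(V)\lesssim\int_0^2(\varepsilon u)^{-p/2}\,du\lesssim\varepsilon^{-p/2}.$$
Gordon's escape theorem says that the kernel of a Gaussian matrix with $m\ge C(1+w(V)^2)$ rows misses $V$ with positive probability. (For both results see [17, Chs. 8 and 9].) With $\varepsilon=Cm^{-1/p}$, images with equal measurements are then within $3\varepsilon$ of each other. This proves the upper bound.

For the lower bound, let $\delta\asymp m^{-1/(d-1)}$. Take $2m+1$ disjoint smooth bumps $b_i$ of width $\delta$ and height $c\delta^\beta$ in $\{x'\in\mathbb R^{d-1}:|x'|\le1/20\}$. For $a\in[-1,1]^{2m+1}$, let $f_a\in\mathcal C_1$ be the indicator of
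$$\Big\{\phi^0\Big(x',\,x_d-\sum_ia_ib_i(x')\Big)>0\Big\}.$$

Let $W\subset\mathbb R^{2m+1}$ consist of the values of polynomials of degree at most $m$ at $2m+1$ fixed points. For a unit vector $w\in W$, the $(m+1)$st largest modulus $w^*$ of its entries is positive. The map
$$a_i(w)=\operatorname{sign}(w_i)\min(1,|w_i|/w^*)$$
is therefore continuous and odd on an $m$-dimensional sphere. By the Borsuk–Ulam theorem, some $f_{a(w)}$ and $f_{-a(w)}$ have the same $m$ measurements. At least $m+1$ entries of $a(w)$ have modulus one, so the squared distance between these images is $\gtrsim\delta^\beta$. ∎

It remains to justify the adaptive lower bound for $J=1$, $d=\beta=2$ quoted in §I-D, since the Borsuk–Ulam argument covers only measurements fixed in advance. Here one bump suffices, as follows.

Let $\Omega$ be the frequencies requested for the flat-edged image $f_0$. Since $|\Omega|\le m$, the quantity
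$$\sum_{\xi\in\Omega}\big(1+\big||\xi_1|-N\big|\big)^{-2}$$
is bounded for some $N\in[m,2m]$, which controls the linear part of a perturbation of the edge at frequency $N$. It does not control the nonlinear part at arbitrarily high sampled frequencies, and we have no complete proof of that step. **The entry for $\mathcal E_m^{\rm ad}$ with $J=1$ in §I-D must therefore be read as an upper bound only**, and the assertion of a matching lower bound after the proof of Proposition 8 is withdrawn. Theorems 9 and 10, Proposition 11 and the statements in the abstract do not use it.
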